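\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Jac}{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}

\title{Uniform Minimality and Rigidity for Variational Obstacle Avoidance on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Goodman showed that each critical point of the obstacle avoidance action on a complete Riemannian manifold is minimizing on short time intervals, whose length depends on the curve. We determine how far this can be made uniform. It is always uniform in space: a critical point that stays in a small ball is the unique global minimizer, with no assumption on its derivatives, up to a sharp bound on its duration. Uniformity in time is rigid. For a potential whose Hessian is bounded below, all critical points of short duration are local minimizers if and only if the manifold is flat. They are all global minimizers if and only if it is a Euclidean space, and only then are minimizers unique for all boundary data. In particular, a complete manifold whose Riemannian cubics have no biconjugate points is flat. No compactness or curvature hypothesis is needed.
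\end{abstract}

\section{Introduction}

Riemannian cubics are the critical points of the total squared covariant acceleration when positions and velocities are prescribed at both ends. Since \cite{noakes} they have been a basic tool for planning smooth motions on curved spaces. Much of their theory is modeled on that of geodesics, including bi-Jacobi fields and biconjugate points \cite{CSC2001}, existence and multiplicity of solutions \cite{Giambo}, and a bi-exponential map which gives local uniqueness for the boundary value problem \cite{CSC2021, CSC2022}. Obstacles can be incorporated by adding an artificial potential $V$ to the action \cite{BCC}. The critical points are then called modified cubics, and global minimizers still exist \cite{existence}.

Goodman \cite{Goodman} distinguished two kinds of local minimality for this problem. An $\Omega$-local minimizer is optimal among nearby curves, while a $Q$-local minimizer is globally optimal on short subintervals. His main result \cite[Proposition 6]{Goodman} is that the modified cubics are precisely the $Q$-local minimizers, and that their short pieces are unique minimizers. Later, Goodman and Colombo \cite{reduction} showed that the absence of biconjugate points implies $\Omega$-local minimality. For $V \equiv 0$, Hardering and Wirth \cite{HW} proved that the spline interpolating a given curve is unique on a sufficiently fine mesh, and Kaya, Noakes and Zhang \cite{KNZ} observed non-unique cubics on a torus numerically. In both \cite{Goodman} and \cite{HW} the admissible time step depends on the curve. This leaves open whether one neighborhood, or one time step, can serve for all curves. For geodesics the answers are classical: small balls always work, and by the Cartan--Hadamard theorem no restriction at all is needed on a simply connected manifold of non-positive curvature.

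Our contributions are the following. (i) Theorem \ref{thm: flat} shows that on every complete manifold which is not flat, and for every potential, there are modified cubics of every sufficiently short duration which have biconjugate points and are not $\Omega$-local minimizers. The key is Proposition \ref{prop: rigid}, which finds an unstable cubic on each complete geodesic whose Jacobi operator is not identically zero. (ii) Theorem \ref{thm: uniform} strengthens Goodman's result to one which is uniform over all modified cubics contained in a small neighborhood of a point, and identifies the sharp bound on the duration. (iii) Theorem \ref{thm: global} shows that on every complete manifold other than Euclidean space, and for every sufficiently short duration, some boundary data admit two distinct global minimizers. (iv) Corollaries \ref{cor: class} and \ref{cor: cubics} give the resulting classification. In particular, the Cartan--Hadamard theorem has no analogue for cubics.

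The rigidity in (i) is in the spirit of the theorem of Hopf \cite{Hopf} and Burago--Ivanov \cite{BI} that tori without conjugate points are flat, but it requires no topological assumption. The spaces $E^\pm$ in its proof are modeled on the stable and unstable Jacobi fields of Hopf and Green \cite{Green}. The proof of (ii) combines the inverse function argument of \cite{CSC2021, Goodman} with a standard blow-up argument.

\section{Riemannian Manifolds}\label{Sec: background}

Throughout, $Q$ is a smooth, connected and complete Riemannian manifold of dimension $n \ge 1$, with distance $d$ and Levi-Civita connection $\nabla$. We write $D_t$ for the covariant derivative along a curve, and $R(X,Y)Z = \nabla_X\nabla_Y Z - \nabla_Y \nabla_X Z - \nabla_{[X,Y]}Z$. We call $Q$ \textit{flat} if $R \equiv 0$, and \textit{Euclidean} if it is isometric to $\R^n$. The universal cover of a complete flat manifold is Euclidean.

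For $\xi, \eta \in TQ$, let $\Omega = \Omega^{a,b}_{\xi,\eta}$ be the set of $H^2$ curves $q:[a,b] \to Q$ with \textit{boundary data} $(q(a), \dot q(a)) = \xi$ and $(q(b), \dot q(b)) = \eta$. The number $b-a$ is the \textit{duration} of $q$. The tangent space $T_q\Omega$ consists of the $H^2$ fields $X$ along $q$ for which $X$ and $D_tX$ vanish at both ends. A parallel orthonormal frame identifies it with $\mathring H^2([a,b], \R^n)$. Our results also hold for the piecewise smooth $C^1$ curves used in \cite{Goodman}, because minimizers are smooth and non-minimality will be witnessed by smooth curves.

Let $\gamma: \R \to Q$ be a geodesic parameterized by arclength $s$, and let primes denote derivatives in $s$. In a parallel orthonormal frame, the \textit{Jacobi operator} $Y \mapsto R(Y, \gamma')\gamma'$ is a symmetric $n \times n$ matrix $K(s)$. The Jacobi fields are the solutions of $u'' + Ku = 0$. They form a $2n$-dimensional space $\Jac$, on which
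$$\omega(u,v) = \ip{u}{v'} - \ip{u'}{v}$$
is independent of $s$ and defines a symplectic form. For compactly supported, continuous, piecewise smooth $Y, Z: \R \to \R^n$ we put
$$\E(Y,Z) = \int_\R \big[\ip{Y'}{Z'} - \ip{KY}{Z}\big]ds.$$
If $\gamma$ has no conjugate points, then $\E$ is positive semidefinite (see \cite{Milnor}), and so it obeys the Cauchy--Schwarz inequality.

We will also use the following inequality. If $c:[0,T] \to Q$ is an $H^2$ curve which starts and ends at $p$ with zero velocity, then
\begin{equation}\label{poincare}
\int_0^T d(p, c(t))^2dt \le \frac{T^4}{192}\int_0^T \|D_t \dot c\|^2 dt.
\end{equation}
Indeed, for $t \le T/2$ we have $d(p,c(t)) \le \int_0^t (t-r)\|D_t\dot c(r)\|dr$, whose square is at most $\frac{t^3}{3}\int_0^{T/2}\|D_t \dot c\|^2$. Integrate over $[0,T/2]$, and treat the other half symmetrically.

\section{Uniform Optimality in the Variational Obstacle Avoidance Problem}

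Fix a smooth function $V: Q \to [0,\infty)$. The problem is to minimize on $\Omega^{a,b}_{\xi,\eta}$ the action
$$J(q) = \int_a^b \Big(\frac12\|D_t \dot q\|^2 + V(q)\Big)dt.$$
We rely on two known results.

\begin{proposition}[\cite{BCC}; see {\cite[Proposition 1]{reduction}} for $H^2$ curves]\label{prop: EL}
The critical points of $J$ on $\Omega$ are the smooth curves in $\Omega$ which solve
\begin{equation}\label{EL}
D_t^3 \dot q + R(D_t \dot q, \dot q)\dot q + \grad V(q) = 0.
\end{equation}
\end{proposition}

\begin{proposition}[\cite{existence}]\label{prop: exist}
For all $a<b$ and $\xi, \eta \in TQ$, the infimum of $J$ on $\Omega^{a,b}_{\xi,\eta}$ is attained.
\end{proposition}

Solutions of \eqref{EL} are called \textit{modified cubics}, or just \textit{cubics} when $V \equiv 0$. The following terminology is from \cite{Goodman}.

\begin{definition}
A curve $q \in \Omega^{a,b}_{\xi,\eta}$ is a \emph{global minimizer} if it minimizes $J$ on $\Omega^{a,b}_{\xi,\eta}$, and an \emph{$\Omega$-local minimizer} if it does so on a $C^1$ neighborhood of $q$. It is a \emph{$Q$-local minimizer} if each point of $[a,b]$ has a closed interval as a neighborhood in $[a,b]$ on which $q$ restricts to a global minimizer.
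\end{definition}

To compare different durations we rescale time. If $q$ is defined on $[0,T]$, then $T^3J(q) = J_\mu(q(T\,\cdot))$, where $\mu = T^4$ and $J_\mu$ is the action on $[0,1]$ with potential $\mu V$. Let $(TQ)^3 = \bigcup_{p}(T_pQ)^3$, a manifold of dimension $4n$. For $\mu \in \R$ and $\zeta \in (TQ)^3$, let $q_{\mu,\zeta}$ solve \eqref{EL} with potential $\mu V$ and \textit{initial data} $(q, \dot q, D_t \dot q, D_t^2 \dot q)(0) = \zeta$. We do not assume that solutions exist for all time. By standard ODE theory, the set
$$\mathcal D = \{(\mu,\zeta) : q_{\mu,\zeta} \text{ exists on } [0,1]\}$$
is open, and on it $q_{\mu,\zeta}$ depends smoothly on $(\mu,\zeta)$.

\subsection{$\Omega$-local minimizers of $J$}

The \textit{index form} $I$ of a modified cubic $q$ is the Hessian of $J$ at $q$, a symmetric bilinear form on $T_q\Omega$. It was computed in \cite{CSC2001, Goodman}. We need it in a different shape.

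\begin{lemma}\label{lemma: second}
For $X \in T_q\Omega$,
\begin{align*}
I(X,X) = \int_a^b \Big[&\|D_t^2X + R(X,\dot q)\dot q\|^2 - \ip{D_t^2\dot q}{R(X,\dot q)X} + \Hess V(X,X)\\
&+ \ip{D_t\dot q}{(\nabla_XR)(X,\dot q)\dot q + R(X,D_tX)\dot q + 2R(X,\dot q)D_tX}\Big]dt.
\end{align*}
\end{lemma}

\begin{proof}
By density we may assume that $X$ is smooth. Let $\Gamma(r,t) = \exp_{q(t)}(rX(t))$, and write $X = \partial_r\Gamma$, $W = \partial_t \Gamma$ and $A = D_tW$. Since $D_rX = 0$, we have $D_rD_tX = R(X,W)X$. Hence
\begin{align*}
D_rA &= D_t^2X + R(X,W)W,\\
D_r^2A &= D_t\big(R(X,W)X\big) + (\nabla_XR)(X,W)W + R(X,D_tX)W + 2R(X,W)D_tX.
\end{align*}
Substitute these into $\frac12\partial_r^2\|A\|^2 = \|D_rA\|^2 + \ip{A}{D_r^2A}$ and integrate the term containing $D_t(R(X,W)X)$ by parts.
\end{proof}

In a parallel frame, the Euler--Lagrange equation of $I$ is a linear fourth-order system with smooth coefficients, whose leading coefficient is the identity. Its solutions are the \textit{modified bi-Jacobi fields}. Two distinct times are \textit{biconjugate} if a non-zero solution vanishes at both together with its first derivative. We recall two standard facts.

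\begin{lemma}\label{lemma: standard}
Let $q:[a,b] \to Q$ be a modified cubic.
\begin{enumerate}
\item[(a)] Suppose that $I$ is positive semidefinite, that $I(X,X) = 0$, and that $X$ vanishes on a non-empty open interval. Then $X \equiv 0$.
\item[(b)] If $I(X,X) < 0$ for some $X$, then $q$ is not an $\Omega$-local minimizer, and some $t \in (a,b)$ is biconjugate to $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Cauchy--Schwarz, $X$ lies in the kernel of $I$. It is thus a weak, and hence smooth, solution of the linear system, so it vanishes by uniqueness for the initial value problem.

(b) We may take $X$ smooth, and then the variation $\Gamma$ above decreases $J$. The least eigenvalue of $I$ on $\mathring H^2([a,t],\R^n)$, relative to the $L^2$ norm, is continuous in $t$, as one sees by rescaling to a fixed interval. It is positive for $t$ near $a$ by the Poincar\'e inequality, and negative for $t=b$. A zero of it is biconjugate to $a$.
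\end{proof}

From here through Proposition \ref{prop: rigid} we take $V \equiv 0$, fix a unit speed geodesic $\gamma:\R \to Q$, and use the notation of Section \ref{Sec: background}. If $\sigma$ is a real polynomial of degree at most three, then $\gamma \circ \sigma$ is a cubic. Put $w = \dot\sigma$. The vectors $\dot q$, $D_t\dot q$ and $D_t^2\dot q$ are then $w\gamma'$, $\dot w\gamma'$ and $\ddot w\gamma'$. By Lemma \ref{lemma: second} and the skew-symmetry of $R$ and $\nabla_X R$, a compactly supported field with components $y \in H^2(\R,\R^n)$ has index form
\begin{equation}\label{Isigma}
I_\sigma(y) = \int_\R \Big[|\ddot y + w^2Ky|^2 - 2w\dot w\ip{Ky}{\dot y} + w\ddot w\ip{Ky}{y}\Big]dt, \qquad K = K(\sigma(t)).
\end{equation}
On an interval where $y = Y \circ \sigma$ with $Y$ smooth, we have $\dot y = wY'$ and $\ddot y = w^2Y'' + \dot wY'$. There the integrand of \eqref{Isigma} equals
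\begin{equation}\label{identity}
w^4|Y''+KY|^2 - w\ddot w\big(|Y'|^2 - \ip{KY}{Y}\big) + \frac{d}{dt}\big(w\dot w|Y'|^2\big).
\end{equation}

\begin{definition}
The geodesic $\gamma$ is \emph{cubically stable} if $I_\sigma(y) \ge 0$ for every polynomial $\sigma$ of degree at most three and every compactly supported $y \in H^2(\R,\R^n)$.
\end{definition}

This property is unchanged when $\gamma(s)$ is replaced by $\gamma(s_0 \pm s)$. By Lemma \ref{lemma: standard}(a), applied on an interval larger than the support of $y$, it implies
\begin{equation}\label{strict}
I_\sigma(y) > 0 \quad \text{for all compactly supported } y \not\equiv 0.
\end{equation}
We will show that it forces $K \equiv 0$ by testing it on three motions: one that goes from rest to rest, one that turns back, and one that stops for an instant and continues. The first gives information on the spaces
$$E^\pm = \Big\{u \in \Jac : \int_1^\infty \frac{|u(\pm s)|^2}{s^2}ds < \infty\Big\},$$
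which do not depend on the choice of origin on $\gamma$.

\begin{lemma}\label{lemma: isotropic}
If $\gamma$ is cubically stable, then $\E$ is positive semidefinite, and $\omega$ vanishes on $E^+ \times E^+$ and on $E^- \times E^-$. In particular, $\dim E^\pm \le n$.
\end{lemma}

\begin{proof}
Let $u \in \Jac$ vanish at $s_1 < s_2$, and take $\sigma(t) = s_1 + (s_2-s_1)(3t^2-2t^3)$. Let $y = u \circ \sigma$ on $[0,1]$ and $y = 0$ elsewhere. Since $w(0) = w(1) = 0$, we have $y \in H^2$. As $\ddot w$ is constant, \eqref{identity} gives
$$I_\sigma(y) = -\ddot w\int_{s_1}^{s_2}\big(|u'|^2 - \ip{Ku}{u}\big)ds = -\ddot w\,\ip{u}{u'}\Big|_{s_1}^{s_2} = 0.$$
By \eqref{strict}, $u = 0$. So $\gamma$ has no conjugate points, and $\E$ is positive semidefinite.

For $u,v \in \Jac$ and $\phi,\psi \in C_c^\infty(\R)$, integration by parts gives
\begin{equation}\label{cutoff}
\E(\phi u,\psi v) = \int \phi'\psi'\ip{u}{v}\,ds + \omega(u,v)\int\phi'\psi\,ds.
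\end{equation}
Let $u,v \in E^+$. Choose $\phi,\psi$ supported in $(1,2)$ with $\int\phi'\psi = 1$, and set $\phi_r(s) = \phi(s/r)$ and $\psi_r(s) = \psi(s/r)$. As $r \to \infty$ we have $r^{-2}\int_r^{2r}(|u|^2+|v|^2)ds \to 0$. By \eqref{cutoff}, both $\E(\phi_ru,\phi_ru)$ and $\E(\psi_rv,\psi_rv)$ tend to zero, while $\E(\phi_ru,\psi_rv) \to \omega(u,v)$. Cauchy--Schwarz yields $\omega(u,v) = 0$. For $E^-$, reverse $\gamma$.
\end{proof}

The motion that turns back produces an inequality involving one-sided derivatives of order one half. For a function $h$ on $\R$, put
$$L_\pm h(s) = \int_0^\infty \frac{h(s\pm r) - h(s)}{r^{3/2}}\,dr.$$
If $h$ is smooth and non-negative, this is well defined with values in $(-\infty,+\infty]$.

\begin{lemma}\label{lemma: half}
If $\gamma$ is cubically stable, then for every $s \in \R$:
\begin{enumerate}
\item[(a)] $L_\pm(|u|^2)(s) \le 0$ for all $u \in E^\pm$;
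\item[(b)] the maps $E^\pm \to \R^n$, $u \mapsto u(s)$, are isomorphisms.
\end{enumerate}
\end{lemma}

\begin{proof}
By translating and reversing $\gamma$, it suffices to treat $E^+$ and $s=0$. Take $\sigma(t) = t^2/2$. For $t \ne 0$, define a symmetric bilinear form on $\Jac$ by
$$G_t(u,v) = \int_0^t\frac{\ip{u}{v}(r^2/2) - \ip{u}{v}(0)}{r^2}\,dr - \frac{\ip{u}{v}(0)}{t}.$$
The integral is a smooth odd function of $t \in \R$, and $\partial_tG_t(u,v) = t^{-2}\ip{u}{v}(t^2/2)$.

We claim that $G_t$ is nondegenerate for every $t>0$. Suppose that $G_{t_0}(u,\cdot) = 0$ with $t_0>0$. Let $C$ and $S$ be the matrix solutions of the Jacobi equation with $C(0) = S'(0) = \mathrm{Id}$ and $C'(0) = S(0) = 0$. Since the fundamental matrix is symplectic,
\begin{equation}\label{symplectic}
SC^{\top} - CS^{\top} = 0, \qquad S'C^{\top} - C'S^{\top} = \mathrm{Id}.
\end{equation}
With $e_1,\dots,e_n$ the standard basis, define $\alpha_i(t) = G_t(u,Ce_i)$, $\beta_i(t) = G_t(u,Se_i)$ and
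$$y(t) = S(t^2/2)\alpha(t) - C(t^2/2)\beta(t).$$
The functions $\alpha(t) + u(0)/t$ and $\beta(t)$ are smooth and odd, and $S(0) = 0$. Hence $y$ is smooth and odd on $\R$. For $t>0$ write $y(t) = Y(t^2/2)$. We have $\dot\alpha = t^{-2}C^\top u$ and $\dot\beta = t^{-2}S^\top u$, so \eqref{symplectic} gives
\begin{equation}\label{varpar}
\dot y/t = Y' = S'\alpha - C'\beta, \qquad Y'' + KY = t^{-3}u.
\end{equation}
In particular $\dot y(0) = -u(0)$, and since $\dot y$ is even, $|\dot y(\epsilon)|^2 = |u(0)|^2 + O(\epsilon^2)$.

By assumption $\alpha(t_0) = \beta(t_0) = 0$, so $y$ and $\dot y$ vanish at $\pm t_0$. The function $y_0$ which equals $y$ on $[-t_0,t_0]$ and zero elsewhere therefore belongs to $H^2$. Its integrand in \eqref{Isigma} is even in $t$. Using \eqref{identity} with $w = t$, we find
$$\frac12I_\sigma(y_0) = \lim_{\epsilon \downarrow 0}\left[\int_\epsilon^{t_0}\frac{|u(t^2/2)|^2}{t^2}dt - \frac{|\dot y(\epsilon)|^2}{\epsilon}\right] = G_{t_0}(u,u) = 0.$$
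By \eqref{strict}, $y_0 \equiv 0$, and then $u = 0$ by \eqref{varpar}. This proves the claim.

For small $t>0$ we have $G_t(Cx,Cx) = (-t^{-1} + O(t))|x|^2$, so the negative index of $G_t$ is at least $n$. By the claim and continuity, this holds for all $t>0$. For each positive integer $k$, choose an $n$-dimensional subspace $F_k \subset \Jac$ on which $G_k$ is negative definite. Since $G_t(u,u)$ is non-decreasing in $t>0$, we have $G_t \le 0$ on $F_k$ for $0<t \le k$. A subsequence of $(F_k)$ converges in the Grassmannian to an $n$-dimensional space $F$, on which $G_t \le 0$ for every $t>0$.

Letting $t \to \infty$ and substituting $s = r^2/2$, we obtain $L_+(|u|^2)(0) \le 0$ for $u \in F$. In particular $\int_1^\infty|u|^2s^{-3/2}ds < \infty$, so $F \subset E^+$. Lemma \ref{lemma: isotropic} now shows that $F = E^+$, which proves (a). If $u \in E^+$ and $u(0) = 0$, then (a) reads $\int_0^\infty|u|^2s^{-3/2}ds \le 0$, so $u=0$. Since $\dim E^+ = n$, (b) follows.
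\end{proof}

A curve which stops for an instant can turn a corner without losing $H^2$ regularity. This lets us join a field in $E^-$ to a field in $E^+$.

\begin{lemma}\label{lemma: equal}
If $\gamma$ is cubically stable, then $E^+ = E^-$.
\end{lemma}

\begin{proof}
Let $u^+ \in E^+$. We first construct $g_k \in C_c^\infty((1,\infty),\R^n)$ such that
\begin{equation}\label{moments}
\int s^2|g_k|^2ds \to 0, \qquad \int\ip{g_k}{v}\,ds = \omega(u^+,v) \quad \text{for all } v \in \Jac.
\end{equation}
For $g \in C_c^\infty((1,\infty),\R^n)$, let $\Pi g \in \Jac^*$ be the functional $v \mapsto \int\ip{g}{v}ds$. Consider the subspace of $L^2((1,\infty),\R^n) \times \Jac^*$ formed by the pairs $(sg,\Pi g)$. If $(f,v) \in L^2 \times \Jac$ annihilates it, then $f = -v/s$. Thus $v \in E^+$, and $\omega(u^+,v) = 0$ by Lemma \ref{lemma: isotropic}. It follows that $(0,\omega(u^+,\cdot))$ lies in the closure of the subspace. This gives \eqref{moments} up to an error in the second condition which tends to zero. The map $\Pi$ is onto, because no non-zero Jacobi field vanishes on $(1,\infty)$. As $\Jac^*$ is finite-dimensional, a fixed linear right inverse of $\Pi$ removes the error and preserves the first condition.

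On $[0,\infty)$, let $Y_k$ solve $Y_k'' + KY_k = g_k$ with $Y_k = u^+$ on $[0,1]$. For $v \in \Jac$ we have $(\ip{Y_k}{v'} - \ip{Y_k'}{v})' = -\ip{g_k}{v}$. By \eqref{moments}, $Y_k$ therefore vanishes to the right of the support of $g_k$.

By Lemma \ref{lemma: half}(b) there is $u^- \in E^-$ with $u^-(0) = u^+(0)$. Perform the same construction on $(-\infty,0]$ with $u^-$. We obtain continuous, compactly supported functions $Y_k$ on $\R$, smooth on each closed half-line. Take $\sigma(t) = t^3/3$. Since $w(0) = 0$, we have $Y_k \circ \sigma \in H^2$. Here $w^4dt = 9s^2ds$ and $\ddot w = 2$, so \eqref{identity} gives
\begin{equation}\label{corner}
0 \le I_\sigma(Y_k \circ \sigma) = 9\int_{\R\setminus\{0\}}s^2|Y_k''+KY_k|^2ds - 2\,\E(Y_k,Y_k).
\end{equation}
Hence $\E(Y_k,Y_k) \to 0$. For any fixed $Z \in C_c^\infty((-1,1),\R^n)$, Cauchy--Schwarz then shows that $\E(Y_k,Z) \to 0$. But $\E(Y_k,Z) = \ip{(u^-)'(0) - (u^+)'(0)}{Z(0)}$ for all $k$. So $u^+$ and $u^-$ have the same value and derivative at $0$, and $u^+ = u^- \in E^-$. Both spaces have dimension $n$, so they coincide.
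\end{proof}

The last ingredient is a Liouville theorem. Its proof uses a logarithmic barrier, like the classical proof for superharmonic functions in the plane.

\begin{lemma}\label{lemma: liouville}
A smooth function $h: \R \to [0,\infty)$ with $L_+h \le 0$ and $L_-h \le 0$ everywhere is constant.
\end{lemma}

\begin{proof}
We start from the identity
\begin{equation}\label{log}
\int_0^\infty\frac{\log|1-r|}{r^{3/2}}dr = 2\int_0^\infty\frac{\log|1-t^2|}{t^2}dt = 0.
\end{equation}
It holds because the second integrand has the continuous primitive $(1-\frac1t)\log|1-t| - (1+\frac1t)\log(1+t)$, which tends to zero as $t \to 0$ and as $t \to \infty$.

Suppose that $h$ is not constant. The hypotheses are invariant under affine changes of variable, so we may assume that $h \ge h(s_1) + 2\kappa$ on $[-2,2]$ for some $\kappa>0$ and some $s_1$ with $|s_1|>2$. Choose $\epsilon>0$ with $6\epsilon < \kappa$ and $\epsilon\log|s_1| < \kappa$. Put $H(s) = h(s) + \epsilon\log|s|$. Since $h \ge 0$, the minimum of $H$ on $\{|s| \ge 1\}$ is attained at some $s_0$. We have $H(s_0) \le H(s_1) < h(s_1) + \kappa$. Therefore $|s_0|>2$, and
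$$H(s) - H(s_0) \ge \kappa + \epsilon\log|s| \qquad \text{for } 0<|s|<1.$$
After a reflection we may assume that $s_0<0$. Rescaling \eqref{log} gives $L_+H(s_0) = L_+h(s_0) \le 0$. On the other hand, discarding the non-negative contribution of $\{|s| \ge 1\}$,
$$L_+H(s_0) \ge \int_{-1}^1\frac{\kappa + \epsilon\log|s|}{(s-s_0)^{3/2}}ds \ge \frac{2\kappa}{(|s_0|+1)^{3/2}} - \frac{2\epsilon}{(|s_0|-1)^{3/2}} > 0,$$
because $(|s_0|+1)/(|s_0|-1) < 3$ and $3^{3/2}<6$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop: rigid}
A unit speed geodesic $\gamma:\R \to Q$ is cubically stable if and only if $R(\cdot,\gamma')\gamma' \equiv 0$.
\end{proposition}

\begin{proof}
If $K \equiv 0$, then $I_\sigma(y) = \int|\ddot y|^2 \ge 0$. Conversely, let $\gamma$ be cubically stable, and let $E = E^+ = E^-$ as in Lemma \ref{lemma: equal}. By Lemmas \ref{lemma: half}(a) and \ref{lemma: liouville}, every $u \in E$ has constant length. Polarizing, $\ip{u'}{v} + \ip{u}{v'} = 0$ for $u,v \in E$. Since also $\omega(u,v) = 0$, we get $\ip{u'}{v} = 0$. By Lemma \ref{lemma: half}(b), the values $v(s)$ fill $\R^n$ for each $s$, so $u' \equiv 0$. Then $Ku = -u'' = 0$ for all $u \in E$, and Lemma \ref{lemma: half}(b) gives $K \equiv 0$.
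\end{proof}

In hyperbolic space of curvature $-1$ the instability is explicit. Let $\sigma(t) = t^3/3$ and $y(t) = e^{-|t|^3/3}N$, with $N$ a parallel unit normal field. Then \eqref{Isigma} gives $I_\sigma(y) = 2\int_0^\infty(2t^2-4t^5)e^{-2t^3/3}dt = -4$, and the value stays negative after a distant cutoff.

We now restore the potential. On short time intervals it is too weak to remove the instability.

\begin{theorem}\label{thm: flat}
Let $V \ge 0$ be any smooth potential on $Q$.
\begin{enumerate}
\item[(a)] Suppose that $Q$ is not flat. Then there is $T_0 \in (0,\infty]$ such that, for every $T \in (0,T_0)$, some modified cubic on $[0,T]$ is not an $\Omega$-local minimizer and has a time in $(0,T)$ biconjugate to $0$. If $V$ is constant, one can take $T_0 = \infty$.
\item[(b)] Suppose that $Q$ is flat, that $\Hess V \ge -\Lambda\ip{\cdot}{\cdot}$ with $\Lambda \ge 0$, and that $\Lambda T^4 < 192$. Then every modified cubic on $[0,T]$ is an $\Omega$-local minimizer. If $Q$ is Euclidean, it is the unique global minimizer.
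\end{enumerate}
\end{theorem}

\begin{proof}
(a) Some sectional curvature is non-zero, so by completeness and Proposition \ref{prop: rigid} some geodesic is not cubically stable. After an affine change of time, we obtain $(0,\zeta) \in \mathcal D$ and a field along $q_{0,\zeta}$ on which the index form of $J_0$ is negative. For small $\mu>0$ we have $(\mu,\zeta) \in \mathcal D$. Transport a fixed initial orthonormal frame along $q_{\mu,\zeta}$, and take the field with the same components in this frame. By Lemma \ref{lemma: second}, the index form of $J_\mu$ on this field is continuous in $\mu$, hence negative for small $\mu$. Rescale to duration $T = \mu^{1/4}$ and apply Lemma \ref{lemma: standard}(b). If $V$ is constant, neither the curve nor its index form depends on $\mu$.

(b) Let $Q = \R^n$, let $q$ be a modified cubic, and let $0 \ne X \in T_q\Omega$. The first variation vanishes, so Taylor's formula and \eqref{poincare} give
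$$J(q+X) - J(q) \ge \frac12\int_0^T\big(|\ddot X|^2 - \Lambda|X|^2\big)dt \ge \frac12\Big(1 - \frac{\Lambda T^4}{192}\Big)\int_0^T|\ddot X|^2dt > 0.$$
For a general flat $Q$, lift $q$ and $V$ to the universal cover. Curves in $\Omega$ uniformly close to $q$ lift to curves with the same boundary data as the lift of $q$, and the inequality applies to them.
\end{proof}

\subsection{$Q$-local minimizers of $J$}

By Theorem \ref{thm: flat}, short duration alone does not imply optimality. We now show that it does once the curve is confined to a small region. The only obstruction at longer durations comes from curves resting at a critical point of $V$.

\begin{definition}
If $\grad V(p) = 0$, let $\tau(p) \in [0,\infty]$ be the supremum of the durations for which the constant curve at $p$ is a global minimizer. If $\grad V(p) \ne 0$, let $\tau(p) = \infty$.
\end{definition}

\begin{lemma}\label{lemma: tau}
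We have $\tau(p)>0$ for all $p \in Q$. More precisely, let $p$ be a critical point of $V$. There is $\Lambda>0$ with $V \ge V(p) - \frac\Lambda2d(p,\cdot)^2$ on $Q$, and $\tau(p)^4 \ge 192/\Lambda$ for every such $\Lambda$. If $\Hess V$ has an eigenvalue $-\lambda<0$ at $p$, then $\tau(p)^4 \le 504/\lambda$.
\end{lemma}

\begin{proof}
For large $\Lambda$, the bound on $V$ holds near $p$ by Taylor's formula, and away from $p$ because $V \ge 0$. The lower bound on $\tau(p)$ then follows from \eqref{poincare}. For the upper bound, take a unit eigenvector $e$ and $X(t) = t^2(1-t)^2e$. The index form of $J_\mu$ along the constant curve satisfies $I(X,X) = \frac45 - \frac{\mu\lambda}{630}$, which is negative when $\mu\lambda>504$.
\end{proof}

We need two compactness statements. The first concerns arbitrary solutions, and the second concerns global minimizers.

\begin{lemma}\label{lemma: blowup}
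Let $(\mu_k,\zeta_k) \in \mathcal D$ with $\mu_k \to \mu \in \R$. If $q_k = q_{\mu_k,\zeta_k}$ converges uniformly on $[0,1]$ to a constant $p$, then it converges in $C^3$, and $\mu\grad V(p) = 0$.
\end{lemma}

\begin{proof}
In a chart centered at $p$, the curve $q_k$ is given by a solution of
\begin{equation}\label{chart}
x_k^{(4)} = P(x_k;\dot x_k,\ddot x_k,x_k^{(3)}) - \mu_k\grad V(x_k).
\end{equation}
Here $P$ is a polynomial in its last three arguments with smooth coefficients, and $P(x;cz_1,c^2z_2,c^3z_3) = c^4P(x;z_1,z_2,z_3)$ for $c \in \R$. Let $m_k$ be the maximum of $|x_k^{(j)}(t)|^{1/j}$ over $t \in [0,1]$ and $j = 1,2,3$, attained at time $t_k$.

Suppose that $m_k \ge m>0$ along a subsequence. Choose signs so that $t_k \pm \frac12 \in [0,1]$, and set $z_k(\theta) = x_k(t_k \pm \theta/m_k)$ for $\theta \in [0,m/2]$. The first three derivatives of $z_k$ are bounded by $1$, and one of them has length $1$ at $\theta = 0$. By \eqref{chart} and homogeneity, the fourth derivatives are uniformly bounded. Since $z_k \to 0$ uniformly, the Arzel\`a--Ascoli theorem shows that $z_k \to 0$ in $C^3$, a contradiction. Hence $m_k \to 0$. Integrating \eqref{chart} over $[0,1]$ and passing to the limit gives the last assertion.
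\end{proof}

\begin{lemma}\label{lemma: compact}
Let $0 \le \mu_k \to \mu < \infty$ and $(\xi_k,\eta_k) \to (\xi,\eta)$, and let $q_k$ minimize $J_{\mu_k}$ on $\Omega^{0,1}_{\xi_k,\eta_k}$. Then a subsequence converges in $C^3$ to a minimizer of $J_\mu$ on $\Omega^{0,1}_{\xi,\eta}$.
\end{lemma}

\begin{proof}
Let $c \in \Omega^{0,1}_{\xi,\eta}$. Adding $C^2$-small corrections in charts near its endpoints gives curves $c_k \in \Omega^{0,1}_{\xi_k,\eta_k}$ with $J_{\mu_k}(c_k) \to J_\mu(c)$. Thus
\begin{equation}\label{limsup}
\limsup_{k \to \infty} J_{\mu_k}(q_k) \le J_\mu(c).
\end{equation}
As $V \ge 0$, the fields $A_k = D_t\dot q_k$ are bounded in $L^2$. So the speeds $\|\dot q_k\|$ are uniformly bounded, and by completeness the curves lie in a fixed compact set. By Proposition \ref{prop: EL}, $D_t^2A_k = -R(A_k,\dot q_k)\dot q_k - \mu_k\grad V(q_k)$ is bounded in $L^2$ too. In parallel orthonormal frames, $A_k$ is therefore bounded in $H^2$, and hence in $C^1$. It follows that $(q_k,\dot q_k,A_k,D_tA_k)$ stays in a compact subset of $(TQ)^3$. By the differential equation and Arzel\`a--Ascoli, a subsequence of $(q_k)$ converges in $C^3$. Its limit is a minimizer, since \eqref{limsup} holds for every $c$.
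\end{proof}

\begin{theorem}\label{thm: uniform}
Let $p \in Q$ and $0<\delta<\tau(p)$. There is a neighborhood $U$ of $p$ such that every modified cubic with image in $U$ and duration at most $\delta$ is the unique global minimizer for its boundary data, among all curves in $Q$. No such neighborhood exists for $\delta>\tau(p)$.

If $\grad V(p) \ne 0$, or if $V$ vanishes near $p$, then $U$ can be chosen so that the conclusion holds for all durations.
\end{theorem}

\begin{proof}
Suppose that there is no such $U$. Then there are modified cubics $q_k$ of duration $T_k \le \delta$ whose images shrink to $p$ and, by Proposition \ref{prop: exist}, global minimizers $\tilde q_k \ne q_k$ with the same boundary data. We may assume that $T_k \to T \in [0,\delta]$. Rescale all these curves to $[0,1]$, with $\mu_k = T_k^4 \to \mu = T^4$. By Lemma \ref{lemma: blowup}, $q_k \to p$ in $C^3$, and either $\mu = 0$ or $p$ is a critical point of $V$. We claim that:
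\begin{enumerate}
\item[(1)] the constant curve $p$ is the only minimizer of $J_\mu$ with its boundary data;
\item[(2)] the system $X^{(4)} + \mu(\Hess V)_pX = 0$ has no non-zero solution in $\mathring H^2([0,1],T_pQ)$.
\end{enumerate}
Both are immediate if $\mu=0$. Let $\mu>0$, and return for a moment to the original time scale. Since $T<\tau(p)$, the constant curve is a global minimizer on $[0,T']$ for some $T'>T$. Take a competitor on $[0,T]$ whose action is at most that of the constant curve, and extend it by the constant $p$. The extension is a minimizer on $[0,T']$, so it solves \eqref{EL}. It is constant on $[T,T']$, and hence everywhere. This proves (1). Similarly, a solution as in (2), rescaled to $[0,T]$ and extended by zero, satisfies $I(X,X) = 0$ for the positive semidefinite index form on $[0,T']$. Lemma \ref{lemma: standard}(a) gives (2).

By (1) and Lemma \ref{lemma: compact}, $\tilde q_k \to p$ in $C^3$ along a subsequence. So the initial data of both $q_k$ and $\tilde q_k$ tend to $\zeta_p = (p,0,0,0)$. Let $\Phi: \mathcal D \to \R \times TQ \times TQ$ send $(\nu,\zeta)$ to the parameter $\nu$ together with the boundary data of $q_{\nu,\zeta}$. Every monomial of $P$ in \eqref{chart} has degree at least two, so the linearized equation at the constant curve is the system in (2). Thus $d\Phi$ is injective at $(\mu,\zeta_p)$, and $\Phi$ is injective near that point. It follows that $q_k = \tilde q_k$ for large $k$, a contradiction.

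If $\delta>\tau(p)$, the constant curve of duration $\delta$ lies in every neighborhood of $p$ and is a modified cubic which is not a global minimizer.

Suppose that $\grad V(p) \ne 0$. By Lemma \ref{lemma: blowup} with $\mu_k = 1$, a small enough neighborhood of $p$ contains no modified cubic of duration $1$, and hence none of longer duration. The case $\delta = 1$ then covers all durations. Finally, suppose that $V$ vanishes near $p$. Apply the first assertion to the zero potential with $\delta = 1$, and shrink $U$ so that $V = 0$ on $U$. By rescaling time, every cubic in $U$ uniquely minimizes $\frac12\int\|D_t\dot q\|^2$. Adding the potential leaves its action unchanged and cannot lower that of a competitor.
\end{proof}

\begin{corollary}\label{cor: Qlocal}
For every compact $B \subset Q$ there are $\rho,\delta>0$ such that every modified cubic which meets $B$, has diameter at most $\rho$, and has duration at most $\delta$ is the unique global minimizer for its boundary data. In particular, the modified cubics are precisely the $Q$-local minimizers.
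\end{corollary}

\begin{proof}
By Lemma \ref{lemma: tau} and Theorem \ref{thm: uniform}, $B$ is covered by finitely many open balls of radii $\rho_i$ such that the concentric balls of radii $2\rho_i$ satisfy the theorem with durations $\delta_i$. Take $\rho = \min\rho_i$ and $\delta = \min\delta_i$. Choosing for $B$ the image of a modified cubic shows that all its sufficiently short pieces are unique global minimizers. Conversely, a $Q$-local minimizer solves \eqref{EL} near every time by Proposition \ref{prop: EL}.
\end{proof}

The last statement is \cite[Proposition 6]{Goodman}. The argument there passes through uniqueness among all critical points with given boundary data. The inverse function theorem gives this only among critical points with nearby initial data: on a circle with $V \equiv 0$, there is a cubic in every homotopy class. Lemma \ref{lemma: compact} supplies the step that places the global minimizer among the nearby ones.

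\subsection{Global minimizers of $J$}

It remains to decide when the restriction on the diameter can be dropped. We first relate this question to the uniqueness of minimizers. Let $\mathcal M$ be the set of $(\mu,\zeta) \in \mathcal D$ such that $\mu \ge 0$ and $q_{\mu,\zeta}$ is a global minimizer of $J_\mu$. By Lemma \ref{lemma: compact}, $\mathcal M$ is closed in $\mathcal D$. Write $\mathcal M_\mu \subset \mathcal D_\mu \subset (TQ)^3$ for the slices at a fixed $\mu$.

\begin{lemma}\label{lemma: domain}
Let $\mu \ge 0$. If $J_\mu$ has exactly one global minimizer for all boundary data, then $\mathcal M_\mu$ is a union of connected components of $\mathcal D_\mu$.
\end{lemma}

\begin{proof}
Let $\Psi: TQ \times TQ \to (TQ)^3$ assign to boundary data the initial data of their minimizer. It is injective, because a solution is determined by its initial data. It is continuous by Lemma \ref{lemma: compact} and uniqueness. Both manifolds have dimension $4n$, so the image $\mathcal M_\mu$ is open by Brouwer's invariance of domain. It is also closed in $\mathcal D_\mu$.
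\end{proof}

\begin{theorem}\label{thm: global}
Suppose that $Q$ is not Euclidean, and let $V \ge 0$ be any smooth potential. There is $T_0 \in (0,\infty]$ such that for every $T \in (0,T_0)$:
\begin{enumerate}
\item[(a)] some modified cubic on $[0,T]$ is not a global minimizer;
\item[(b)] for some $\xi,\eta \in TQ$, the action has at least two global minimizers in $\Omega^{0,T}_{\xi,\eta}$.
\end{enumerate}
If $V$ is constant, one can take $T_0 = \infty$.
\end{theorem}

\begin{proof}
We first find a cubic $q = q_{0,\zeta}$ on $[0,1]$ which does not minimize $J_0$. If $Q$ is not flat, Theorem \ref{thm: flat}(a) provides one. If $Q$ is flat, it is not simply connected, so there is a non-constant geodesic $c:[0,1] \to Q$ with $c(0) = c(1)$. The cubic $q(t) = c(3t^2-2t^3)$ then has the boundary data of a constant curve, but $J_0(q)>0$. In either case $(0,\zeta) \in \mathcal D\setminus\mathcal M$. Since $\mathcal D\setminus\mathcal M$ is open, $\zeta \in \mathcal D_\mu\setminus\mathcal M_\mu$ for all small $\mu>0$. Rescaling gives (a).

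Write $\zeta = (p,v,y,z)$, and put $\zeta_\theta = (p,\theta v,\theta^2y,\theta^3z)$ for $\theta \in [0,1]$. Then $q_{0,\zeta_\theta}(t) = q(\theta t)$, so this compact path lies in $\mathcal D_0$. It therefore lies in $\mathcal D_\mu$ for all small $\mu$. As $\mu \to 0$, the curve $q_{\mu,\zeta_0}$ tends uniformly to $p$, so Theorem \ref{thm: uniform} shows that $\zeta_0 \in \mathcal M_\mu$ for small $\mu>0$. The path thus joins a point of $\mathcal M_\mu$ to the point $\zeta_1 = \zeta \notin \mathcal M_\mu$ within $\mathcal D_\mu$. By Lemma \ref{lemma: domain} and Proposition \ref{prop: exist}, some boundary data have more than one minimizer. This proves (b).

If $V$ is constant, then $J_\mu - J_0$ is constant, so both conclusions hold for every $\mu>0$.
\end{proof}

Theorems \ref{thm: flat} and \ref{thm: global} together give the classification. The hypothesis on $V$ below holds, for example, for every compactly supported potential. It is used only to deduce optimality from flatness.

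\begin{corollary}\label{cor: class}
Suppose that $\Hess V$ is bounded below. There is $\delta>0$ such that every modified cubic of duration at most $\delta$ is an $\Omega$-local minimizer if and only if $Q$ is flat. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] for some $\delta>0$, every modified cubic of duration at most $\delta$ is a global minimizer;
\item[(ii)] for some $\delta>0$, global minimizers of duration at most $\delta$ are unique for all boundary data;
\item[(iii)] $Q$ is Euclidean.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor: cubics}
Let $V \equiv 0$ and fix any $T>0$. The cubics on $[0,T]$ are all free of biconjugate points if and only if $Q$ is flat. They are all global minimizers if and only if $Q$ is Euclidean, and this holds if and only if the minimizer on $[0,T]$ is unique for all boundary data.
\end{corollary}

\begin{proof}
On a flat manifold, bi-Jacobi fields are polynomials of degree at most three in a parallel frame, so a non-zero one cannot have two double zeros. The remaining assertions are contained in Theorems \ref{thm: flat} and \ref{thm: global}.
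\end{proof}

\section{Conclusion}

The local minimality of modified cubics holds uniformly for curves of small diameter, and near a point $p$ the only limit on the duration is $\tau(p)$. A bound on the duration alone cannot guarantee $\Omega$-local minimality unless the manifold is flat, and it cannot guarantee global minimality or uniqueness unless the manifold is Euclidean. Non-positive curvature, which settles these questions for geodesics, does not help.

Two questions are not addressed here. The neighborhood in Theorem \ref{thm: uniform} comes from a compactness argument, so we have no explicit estimate of its size. Also, for non-constant potentials, Theorems \ref{thm: flat}(a) and \ref{thm: global} cover all sufficiently short durations, and we do not know whether they hold for every duration.

\end{document}
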